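# High-order quadratic programs for control-constrained problems with smoothing operators and unknown switching sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a linear-quadratic control problem with pointwise bounds on the cube $(0,1)^d$ can be approximated by one quadratic program with $N$ inequalities, chosen before the target is known. Targets range over a bounded set, and errors refer to the state and to the control obtained from the projection formula. If the adjoint operator maps into analytic functions and the switching sets are uniformly regular, the error $c\exp(-N^{1/(5d+8)})$ is attained in every dimension. For $d=1$ and an adjoint operator mapping into $H^r$, the order $r$ is attained up to logarithms, without any condition on the switching points. For $d\ge2$ a condition is needed. If the range of the adjoint operator is dense among the smooth functions, every such program has a worst-case state error of at least a constant times $N^{-13}$ on a sufficiently large ball of targets.

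**Keywords:** Control constraints, error estimates, exponential convergence, order barrier, extended formulations.

**AMS subject classification:** 49N10, 49M25, 90C20

## 1 Introduction

Let $\Omega=(0,1)^d$, $U=L^2(\Omega)$, and let $S$ be a bounded linear operator from $U$ into a Hilbert space $Y$. For $\nu>0$ and $a<b$ we study

$$(P)\begin{cases}\min\quad J(u)=\frac12\|Su-y_d\|_Y^2+\frac\nu2\|u\|_U^2\\ \text{subject to } u\in C=\{u\in U\,|\ a\le u\le b\ \text{ a.e. in }\Omega\}.\end{cases}$$

For $d=1$, Rösch [12] proves the order $h^{3/2}$ for piecewise linear controls when control and adjoint state are Lipschitz and piecewise $C^2$. He closes with the observation that splines of higher degree do not help while the switching points are unknown. This observation concerns the spline itself. It leaves open how accurate the state can be, and with it the control recovered from the state. We pose this question for all discretizations of the form

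$$(Q)\begin{cases}\min\quad \frac12\|Bz-y_d\|_Y^2+R(z)\\ \text{subject to } z\in\mathcal Z.\end{cases}$$

Here $B:\mathbb R^m\to Y$ is linear and $R$ is a convex polynomial of degree at most two. The polyhedron $\mathcal Z\subset\mathbb R^m$ is given by equations and $N$ inequalities, and we call $N$ the *size* of $(Q)$. The data $B,R,\mathcal Z$ *must not depend on $y_d$*. This expresses that the switching set is unknown. From a solution $z$ we form

$$y_Q=Bz,\qquad u_Q=P_{[a,b]}\big(-\tfrac1\nu S^*(y_Q-y_d)\big),$$

where $P_{[a,b]}$ is the pointwise projection onto $[a,b]$. All solutions give the same $y_Q$.

The usual schemes on a fixed grid have this form. Falk [5] obtains the order $h$ for piecewise constant controls. Meyer/Rösch [10] introduce the post-processed control $u_Q$ and prove the order $h^2$ under a condition on the active set.

To our knowledge, higher orders that are uniform in the target have required leaving the class $(Q)$. The variational discretization of Hinze [9] does not discretize the control and integrates over regions cut out by the adjoint state. Wachsmuth/Wurst [15] obtain exponential convergence for boundary control in two dimensions on meshes refined towards the switching points. Nurkanović et al. [11] make the grid variable, which leads to nonconvex programs.

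We show that the class $(Q)$ contains exponentially convergent schemes in every dimension, provided $S^*$ maps into analytic functions and the switching sets are uniformly regular. For smoothing operators with dense adjoint range we also decide when a condition on the switching set is needed for arbitrary order: exactly when $d\ge2$. Our programs come from existence arguments with large constants, and we make no claim about practical efficiency.

The method uses the link between lifted polyhedra and nonnegative factorizations found by Yannakakis [16]. We borrow four further ideas:

- the folding of squares from Ben-Tal/Nemirovski [2] and Bogomolov et al. [3],
- the description of unions from Balas [1],
- a maximal volume argument from Rothvoß [13],
- quadrature along lines transversal to an interface, as in Saye [14].

Buchheim [4] applies lifted polyhedra to control problems with combinatorial constraints. Our lower bound is related to the results of Fawzi [6, 7] on the semidefinite cone and to the Fourier analysis of points and lines by Hatami/Hosseini/Lovett [8].

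Section 2 contains the optimality condition and the main results. Section 3 collects the tools, section 4 proves the upper bounds, and section 5 the lower bound. Examples follow in section 6.

## 2 Optimality conditions and main results

Let $\bar u$ solve $(P)$, and put $\bar y=S\bar u$ and $\bar w=-\frac1\nu S^*(\bar y-y_d)$. The following fact is standard.

**Lemma 1** *A control $u$ solves $(P)$ if and only if $u=P_{[a,b]}(-\frac1\nu S^*(Su-y_d))$.*

We will approximate the convex functional

$$\Psi(w)=\int_\Omega\psi(w)\,dx,\qquad \psi(\sigma)=\max_{a\le v\le b}\big(\sigma v-\tfrac12v^2\big).$$

With $\sigma_\pm=\max(\pm\sigma,0)$ we have

$$\psi(\sigma)=a\sigma-\tfrac12a^2+\tfrac12(\sigma-a)_+^2\ \ (\sigma\le b),\qquad \psi(\sigma)=b\sigma-\tfrac12b^2+\tfrac12(b-\sigma)_+^2\ \ (\sigma\ge a).\tag{2.1}$$

The *size* of a polytope is the least number of inequalities of a polyhedron of which it is an affine image. Let $F$ be a convex function on a finite-dimensional space $V$. A *majorant* of $F$ is a polytope $E\subset V\times\mathbb R$ contained in the epigraph of $F$. It is *$\varepsilon$-tight* at $w$ if it contains a point $(w,\sigma)$ with $\sigma\le F(w)+\varepsilon$.

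For a majorant $E$ of $\Psi$ on a subspace $V\subset U$ we consider

$$(Q_E)\qquad\min_{v\in V}\ \tfrac12\|Sv-y_d\|_Y^2+\nu\varphi(v),\qquad \varphi(v)=\max_{(w,\sigma)\in E}\big((w,v)_U-\sigma\big).$$

If $E$ has size $N$, linear programming duality describes the epigraph of $\varphi$ by $N$ nonnegative multipliers, equations, and one further inequality. So $(Q_E)$ has the form $(Q)$, with size $N+1$ and $N+1+\dim V$ variables. Let $\Pi$ be the orthogonal projection onto $V$.

**Lemma 2** *If $E$ is $\varepsilon$-tight at $\Pi\bar w$, then $(Q_E)$ is solvable and*

$$\|\bar y-y_Q\|_Y\le\|(I-\Pi)S^*\|\,\|\bar u-\Pi\bar u\|_U+\|S\|\,\|\bar w-\Pi\bar w\|_U+\sqrt{2\nu\varepsilon}.\tag{2.2}$$

*Proof:* Put $w^*=\Pi\bar w$, $u^*=P_{[a,b]}(w^*)$ and $v^*=\Pi u^*$. Tightness gives $\varphi(v)\ge(w^*,v)-\Psi(w^*)-\varepsilon$ for all $v\in V$. Since $E$ is a majorant and $u^*\in C$,

$$\varphi(v^*)\le\sup_w\big((w,u^*)-\Psi(w)\big)\le\tfrac12\|u^*\|^2=(w^*,v^*)-\Psi(w^*).$$

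Hence $\nu\varphi(v)-\nu\varphi(v^*)\ge-(\bar y-y_d,S(v-v^*))-\nu\varepsilon$. The objective at $v$ therefore exceeds that at $v^*$ by at least

$$\tfrac12\|Sv-\bar y\|^2-\tfrac12\|Sv^*-\bar y\|^2-\nu\varepsilon.$$

A feasible quadratic program that is bounded below is solvable, and we get $\|y_Q-\bar y\|\le\|Sv^*-\bar y\|+\sqrt{2\nu\varepsilon}$. Finally $Sv^*-\bar y=S\Pi(u^*-\bar u)-S(I-\Pi)^2\bar u$ and $\|u^*-\bar u\|\le\|w^*-\bar w\|$. □

Each theorem below says which of the following assumptions it uses.

**Assumption (A):** $S^*$ maps $Y$ continuously into the bounded holomorphic functions on a complex neighbourhood of $\bar\Omega$.

**Assumption (B):** The function $w=\bar w$ satisfies, with some $\gamma>0$,

$$\operatorname{dist}(w(x),\{a,b\})+\sum_{i=1}^dx_i(1-x_i)|\partial_iw(x)|\ge\gamma\qquad\forall x\in\bar\Omega.\tag{2.3}$$

This says that $a$ and $b$ are regular values of $\bar w$ on the cube and on each of its faces. It fixes neither the position nor the topology of the switching set.

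**Assumption (C):** For every $n$, the set $S^*Y\cap C^n(\bar\Omega)$ is dense in $C^n(\bar\Omega)$.

**Theorem 1** *Let $d\ge1$, let (A) hold, and fix $M,\gamma>0$. There is a constant $c$ such that for every $N$ some program $(Q)$ of size at most $N$ satisfies*

$$\|\bar y-y_Q\|_Y+\|\bar u-u_Q\|_{L^\infty(\Omega)}\le c\exp\big(-N^{1/(5d+8)}\big)$$

*for all targets with $\|y_d\|_Y\le M$ for which (B) holds with the constant $\gamma$.*

**Theorem 2** *Let $d=1$, let $S^*:Y\to H^r(0,1)$ be continuous for an integer $r\ge1$, and fix $M$. There is a constant $c$ such that for every $h=1/n$, $n\ge2$, some program $(Q)$ of size at most $c\,n(\log n)^c$ satisfies*

$$\|\bar y-y_Q\|_Y+\|\bar u-u_Q\|_{L^\infty(0,1)}\le c\,h^r$$

*for all targets with $\|y_d\|_Y\le M$.*

In both theorems the number of variables obeys the same bound as the size, up to a constant factor.

**Theorem 3** *Let $d\ge2$ and let (C) hold. There are $M,c>0$ such that every program $(Q)$ of size $N\ge1$ that is solvable for all targets with $\|y_d\|_Y\le M$ satisfies*

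$$\sup_{\|y_d\|_Y\le M}\|\bar y-y_Q\|_Y\ge N^{-13}/c,$$

*whatever its number of variables.*

We do not claim that the exponents in Theorems 1 and 3 are sharp.

## 3 Auxiliary results

The letter $c$ denotes positive constants that may change from line to line.

**Lemma 3**

*(i) The convex hull of majorants of $F$ with sizes $N_i$ is a majorant of size at most $\sum(N_i+1)$. It is $\varepsilon$-tight wherever one of them is.*

*(ii) Let $|F-F_0-\sum_i g_iF_i\circ L_i|\le\varepsilon_0$ on a polytope $\mathcal B$ of size $m$, where $F_0$ and the $L_i$ are affine and $g_i\ge0$. Let $W\subset\mathcal B$, and let $F_i$ have a majorant $E_i$ of size $N_i$ that is $\varepsilon$-tight on $L_iW$. Then $F$ has a majorant of size at most $m+\sum N_i$ that is $(2\varepsilon_0+\varepsilon\sum g_i)$-tight on $W$.*

*Proof:* Part (i) follows from the convexity of the epigraph and the size bound for unions in [1]. For (ii) take all points $(w,\ F_0(w)+\sum g_i\sigma_i+\varepsilon_0)$ with $w\in\mathcal B$ and $(L_iw,\sigma_i)\in E_i$. □

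A *kernel* is a real function $K(p,q)$ on a product of two sets. Let $\operatorname{rk}_\varepsilon K$ be the least $N$ for which there are functions $\alpha_i,\beta_i\ge0$ with

$$\Big|K(p,q)-\sum_{i=1}^N\alpha_i(p)\beta_i(q)\Big|\le\varepsilon\qquad\forall p,q.$$

We use the following evident rules.

- Under sums of kernels, ranks and errors add. The exact rank $\operatorname{rk}_0$ is submultiplicative.
- The rank does not grow under a substitution in one variable, or under multiplication by a function of one variable with values in $[0,1]$.
- If both sets are partitioned, the rank is at most the sum of the ranks on the products of the parts. We call these products *pieces*.

**Lemma 4** *Let $F\in C^1(V)$ be convex and let $\mathcal B\subset V$ be a polytope of size $m$. Suppose that the kernel*

$$D(p,q)=F(p)-F(q)-F'(q)(p-q)\tag{3.1}$$

*has $\operatorname{rk}_\varepsilon D\le N$ on $\mathcal B\times\mathcal B$, and put $n=N+\dim V+2$. Then $F$ has a majorant of size at most $m+3n$ that is $2n\varepsilon$-tight on $\mathcal B$.*

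*Proof:* Discard the terms with $\alpha_i\equiv0$. The remaining $\beta_i$ are bounded, because $D$ is. For $q\in\mathcal B$ define an affine function on $V\times\mathbb R\times\mathbb R^N$ by

$$\ell_q(w,\sigma,\alpha)=\sigma-F(q)-F'(q)(w-q)-\sum\alpha_i\beta_i(q).$$

These functions form a bounded set in a space of dimension at most $n$. Choose among them a basis $(\ell_{q_j})$ of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every $\ell_q$ has coordinates of modulus at most $2$ in this basis.

Consider the polyhedron

$$w\in\mathcal B,\qquad\alpha\ge0,\qquad\sigma\le\max_{\mathcal B}F,\qquad|\ell_{q_j}(w,\sigma,\alpha)|\le\varepsilon\quad\forall j.$$

It contains $(p,F(p),\alpha(p))$ for each $p\in\mathcal B$. On it $|\ell_q|\le2n\varepsilon$ for all $q$, and the choice $q=w$ gives $\sigma\ge F(w)-2n\varepsilon$. The points $(w,\sigma+2n\varepsilon)$ form the majorant. □

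The next lemma is essentially contained in [2, 3].

**Lemma 5** *Let $x,y$ range over an interval of length $L$, and let $X=x-y$.*

*(i) $\operatorname{rk}_\varepsilon X^2\le c\log(2+L^2/\varepsilon)$.*

*(ii) If $x,y$ are integers, $i$ is even and $1\le n\le i$, then $\operatorname{rk}_0(X^i\pm X^n)\le c_i\log^{i/2}(2+L)$.*

*Proof:* We have $(x-y)^2=(|x|-|y|)^2+4x_+y_-+4x_-y_+$. For $x,y\in[0,2^m]$ apply this to $x-2^{m-1}$ and $y-2^{m-1}$, and repeat on $[0,2^{m-1}]$. After $m$ steps, $(x-y)^2$ is a sum of $2m$ nonnegative products and a remainder $(x^*-y^*)^2$ with $x^*,y^*\in[0,1]$. Rescaling gives (i).

If $x\in\mathbb Z$ and $y\in\mathbb Z+\frac12$, the remainder equals $\frac14$. This proves the bound in (ii) for $X^2\pm X=(X\pm\frac12)^2-\frac14$, and hence for their mean $X^2$. The other cases follow by adding even powers of $X$ and kernels of the forms

$$X^{2l+2}-X^{2l}=X^{2l-2}(X^2-X)(X^2+X),\qquad X^{2l}\pm X^{2l-1}=X^{2l-2}(X^2\pm X).\qquad\square$$

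For a sum $A=\sum_m\alpha_m(p)\beta_m(q)$ with factors of any sign, we call $\sum_m\sup|\alpha_m|\sup|\beta_m|$ its *weight*.

**Lemma 6** *Let $\operatorname{rk}_\varepsilon(K_0\pm K_l)\le N$ for all $l\ge1$. Let the sums $A_l$ have $n$ terms in total and total weight at most $1$. Then $\operatorname{rk}_\varepsilon(K_0+\sum A_lK_l)\le4(n+1)N$.*

*Proof:* The kernel is a convex combination of at most $n+1$ kernels $K_0+\alpha(p)\beta(q)K_l$ with $|\alpha|,|\beta|\le1$. Each of these equals

$$\sum_{\sigma,\tau=\pm1}\frac{1+\sigma\alpha(p)}2\cdot\frac{1+\tau\beta(q)}2\,(K_0+\sigma\tau K_l).$$

The four coefficients are nonnegative and add up to one. □

Let $\mathbb P_k$ denote the polynomials of degree at most $k$ in one variable, and $\mathbb Q_k$ those of degree at most $k$ in each of $d$ variables, where $k\ge1$. Markov's inequality and Taylor's formula give the following fact.

**(M)** If such a polynomial is bounded by $1$ on a cube of side $L$, it is bounded by $2$ at all complex points within distance $L/(ck^2)$ of the cube.

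We first treat one simple switching point, with polynomial dependence on the degree.

**Lemma 7** *Let $I=[t_0,t_1]$ and $c_0\ge1$. Let $\chi:I\to(0,1]$ extend holomorphically, with $|\chi(t+z)|\le2\chi(t)$ for $t\in I$ and $|z|\le1/(c_0k)$. Let $\mathcal B\subset\mathbb P_k$ be a polytope of size $m$ whose elements satisfy $\|p\|_{C^2(I)}\le c_0$ and $p'\ge1/c_0$ on $I$, and have a zero in the middle half of $I$.*

*Then $F(p)=\frac12\int_I\chi p_+^2$ has a majorant of size at most $ck^5(m+k^5)$ that is $ce^{-k}$-tight on $\mathcal B$. The constant depends only on $c_0$ and $|I|$.*

*Proof:* Let $\delta=1/(c_1k^5)$ with $c_1$ large. Cover $\mathcal B$ by $O(k^5)$ polytopes defined by $p(s_0-\delta)\le0\le p(s_0+\delta)$, with $s_0$ in the middle half of $I$. By Lemmas 3 and 4, it suffices to prove $\operatorname{rk}_{ce^{-2k}}D\le ck^5$ on each of them.

Let $s,s'$ be the zeros of $p,q$. The kernel (3.1) is

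$$D=\tfrac12\int_{s_0}^{t_1}\chi(p-q)^2+\tfrac12\int_{s'}^{s_0}\chi(p-q)^2+\tfrac12\int_s^{s'}\chi p^2.\tag{3.2}$$

By (M), the modulus of $p(z)/(z-s)$ lies between two positive constants on the disc $|z-s_0|\le2\delta$. Hence

$$\phi_p(z)=p(z)^{-2}\int_s^z\chi p^2$$

is holomorphic there, with $|\phi_p|\le c\chi(s_0)\delta$. Since $q(s')=0$, the last integral in (3.2) equals $(p-q)(s')^2\,\phi_p(s')$.

Replace $\phi_p$ by its Taylor polynomial $\tilde\phi_p$ of degree $4k$ at $s_0$. By Cauchy's estimates and $|s'-s_0|\le\delta$, this changes $D$ by at most $ce^{-2k}$. Moreover, $\tilde\phi_p(s')$ is a sum of $4k+1$ products, of weight at most $c\chi(s_0)\delta$.

Let $e_0,\dots,e_k$ be an orthonormal basis of $\mathbb P_k$ for the measure $\chi\,dt$ on $[s_0,t_1]$. We have $\chi\ge\chi(s_0)/2$ on $[s_0,s_0+1/(ck)]$. The inverse inequality between $L^2$ and $L^\infty$ gives $\chi(s_0)e_l^2\le ck^3$ on this interval. By (M), the bound extends to $[s_0-\delta,s_0+\delta]$.

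Let $\Delta_l$ be the coordinates of $p-q$ in this basis. Up to the error $ce^{-2k}$,

$$D=\tfrac12|\Delta|^2+\sum_{l,n}A_{ln}\cdot\tfrac12\Delta_l\Delta_n,\qquad A_{ln}=\int_{s'}^{s_0}\chi e_le_n+e_l(s')e_n(s')\tilde\phi_p(s').$$

The $A_{ln}$ have $O(k^3)$ terms in total. Their total weight is at most $ck^5\delta$, which is at most $1$ for large $c_1$. Each form $|\Delta|^2\pm\Delta_l\Delta_n$ is positive semidefinite, so it is a sum of $k+1$ squares of differences of bounded functions. By Lemma 5, its rank at accuracy $e^{-2k}$ is $O(k^2)$. Lemma 6 completes the proof. □

Now we fix the degree and allow switching points to merge and to disappear. For a compact interval $I$ put

$$D_I(p,q)=\int_I\big(\tfrac12p_+^2+\tfrac12q_+^2-pq_+\big)=\int_I\big(\tfrac12(p_+-q_+)^2+p_-q_+\big).$$

This is the kernel (3.1) of $\frac12\int_Ip_+^2$. We call a kernel *cheap* if $\operatorname{rk}_\varepsilon\le c|\log\varepsilon|^c$ for all small $\varepsilon$.

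**Lemma 8** *For fixed $k$, the kernel $D_{[0,1]}$ is cheap on bounded subsets of $\mathbb P_k$.*

*Proof:* Call a pair $(p_0,q_0)$ of nonzero polynomials *good on $I$* if $D_I(\lambda p,\mu q)$ is a cheap kernel in $(\lambda,p)$ and $(\mu,q)$, for $\lambda,\mu\in[0,1]$ and $p,q$ in some neighbourhoods of $p_0,q_0$. By homogeneity, $\lambda$ and $\mu$ may then range over any bounded subset of $[0,\infty)$.

Goodness is an open property. It is preserved by positive multiples, by affine changes of $t$, and by joining adjacent intervals. If all pairs in a product of two compact sets are good, a finite partition shows that $D_I(\lambda p,\mu q)$ is cheap on this product. Applying this to the unit sphere, we only have to show that every pair is good on every $I$.

*Step 1: The induction.* We use induction on the largest multiplicity $\kappa$ of a zero of $p_0q_0$ in $I$. If $p$ and $q$ have no zeros in $I$, the integrand of $D_I$ is a polynomial, and the Gauss rule with $k+1$ nodes is exact. By the second formula for $D_I$ and Lemma 5, the kernel is cheap on bounded sets of such polynomials, uniformly for $I$ in a bounded range. This settles $\kappa=0$.

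For $\kappa\ge1$ consider the *model pairs* $(p_0,q_0)=(\pm t^i,\pm t^j)$ with $i+j=\kappa$. We prove:

(a) Model pairs are good on $[-1,1]$.

(b) Model pairs are good on $[0,1]$.

At a zero of multiplicity $\kappa$, any pair converges to a model pair under rescaling and normalization. By openness and the induction hypothesis, (a) therefore covers all pairs whose multiplicities are at most $\kappa$ inside $I$ and less than $\kappa$ at its ends. Then (b) covers the ends.

*Step 2: Fixing the scale.* Up to a bounded positive factor, a polynomial near $\pm t^i$ has the form

$$f=\pm\Big(t^i+\sum_{l\ne i}f_lt^l\Big),\qquad|f_l|\le\eta,\tag{3.3}$$

where $\eta$ is as small as we please. Put $\varrho(f)=\max_{l<i}|f_l|^{1/(i-l)}$, with $\varrho=0$ for $i=0$.

Let $\varrho(f)\le\rho\le1$. Then $f$ has no zero with $3\rho\le|t|\le2$, because $t^i$ dominates there. The polynomial $f^\rho(t)=\rho^{-i}f(\rho t)$ satisfies $\varrho(f^\rho)=\varrho(f)/\rho$. It lies in the compact set $\mathcal K_i$ defined like (3.3), but with $|f_l|\le1$ for $l<i$. Let $g$ be the corresponding form near $\pm t^j$.

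Given $\varepsilon\le\eta$, partition the $f$ according to the least power of two that is at least $\max(\varrho(f),\varepsilon)$, and likewise the $g$. This gives $O(|\log\varepsilon|^2)$ pieces. On a piece, let $\rho$ be the larger of the two powers, so that $\varepsilon\le\rho\le2\eta^{1/k}$. One of the following holds on the whole piece:

$$\rho<2\varepsilon,\qquad\varrho(f^\rho)\ge\tfrac12,\qquad\varrho(g^\rho)\ge\tfrac12.\tag{3.4}$$

All bounds below are uniform over the pieces.

*Step 3: (a) implies (b).* We split

$$D_{[0,1]}(\lambda f,\mu g)=D_{[3\rho,1]}(\lambda f,\mu g)+\rho\,D_{[0,3]}(\lambda\rho^if^\rho,\mu\rho^jg^\rho).$$

The first term is cheap by Step 1. The second is $O(\varepsilon)$ if $\rho<2\varepsilon$.

For small $\eta$, elements of $\mathcal K_i$ do not vanish at $3$, and their $i$-th derivative has no zero in $[0,3]$. So all multiplicities of $f^\rho g^\rho$ in $[0,3]$ are at most $\kappa$. In the last two cases of (3.4), the multiplicity at $0$ is less than $\kappa$. Thus $(f^\rho,g^\rho)$ lies in a fixed product of compact sets of good pairs, and the second term is cheap.

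*Step 4: The easy cases of (a).* With norms in $L^2(-1,1)$ and $D=D_{[-1,1]}$,

$$D(\lambda p,\mu q)=\tfrac12\big(\lambda\|p_+\|-\mu\|q_+\|\big)^2+\lambda\mu\,G(p,q),\qquad G=\|p_+\|\|q_+\|-(p,q_+).\tag{3.5}$$

By Lemmas 5 and 6, it suffices to write $G=\beta(q)(1+A)$ near $(p_0,q_0)$, with bounded $\beta\ge0$ and a finite sum $A$ of weight at most $1$. Expanding $p$ in monomials, we can do so in four cases.

- If $(q_0)_+\ne0$ and $p_0\ne q_0$, then $G(p_0,q_0)>0$ by the equality case of the Cauchy–Schwarz inequality. Take $\beta=G(p_0,q_0)$ and use the continuity of all factors.
- If $q_0\le0$ and $(p_0)_+\ne0$, take $\beta=\|(p_0)_+\|\|q_+\|$. The support of $q_+$ is short, so $|(t^l,q_+)|$ is small compared with $\|q_+\|$.
- If $p_0=-1$, take $\beta=\int q_+$.
- If $q_0=-1$, take $\beta=0$.

Up to a reflection of $t$, two cases remain:

(α) $p_0=-t^i$ and $q_0=-t^j$ with even $i,j\ge2$,

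(β) $p_0=q_0=t^i$ with $i\ge1$.

From now on, $p$ and $q$ include their multipliers. Expanding at the zeros $s$ of $p^{(i-1)}$ and $s'$ of $q^{(j-1)}$, we write

$$p=\lambda f(\cdot-s),\qquad q=\mu g(\cdot-s'),\qquad|s|,|s'|\le\eta.$$

Here $f,g$ are as in (3.3), $f_{i-1}=g_{j-1}=0$, and $\lambda,\mu\in[0,2]$.

In case (β) we may assume $\lambda,\mu\in[\frac12,2]$. Indeed, $G$ is positively homogeneous in each argument and equals $D$ when $\|p_+\|=\|q_+\|=\|(p_0)_+\|$. So by (3.5) it is enough that $D$ is cheap near $(p_0,p_0)$.

*Step 5: Moving both clusters of zeros into one window.* Fix a large integer $L\ge6$; the number $\eta$ is chosen after $L$. Apply Step 2 to $f$ and $g$. Partition further according to the residues $o,o'$ of $\lfloor s/\rho\rfloor$ and $\lfloor s'/\rho\rfloor$ modulo $L^2$.

By Dirichlet's approximation theorem there is $n\in\{1,\dots,L\}$ with $\operatorname{dist}(n(o-o')/L^2,\mathbb Z)\le1/L$. Put

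$$H=L^2\rho/n,\qquad\omega=6H/L\in[6\rho,6L\rho],\qquad W=[-\omega,\omega].$$

Then $s$ and $s'$ lie within $\omega/3$ of points $m=m(p)$ and $m'=m'(q)$ of the lattice $o\rho+H\mathbb Z$. The zeros of $p$ in $[-1,1]$ lie in $m+W$, and those of $q$ in $m'+W$. Define $R$ by

$$D(p,q)=D_W\big(p(m+\cdot),q(m'+\cdot)\big)+R(p,q).$$

The first term equals $\omega D(\lambda\rho^i\tilde f,\mu\rho^j\tilde g)$, where $\tilde f(t)=f^\rho(\sigma t+\tau)$ with $6\le\sigma\le6L$ and $|\tau|\le2L$, and $\tilde g$ is of the same kind. It is $O(\varepsilon)$ if $\rho<2\varepsilon$.

For small $\eta$, the $i$-th derivative of $f^\rho$ has no zero in $[-8L,8L]$. So zeros there have multiplicity at most $i$. Because $f_{i-1}=0$, multiplicity $i$ can occur only at $0$, and then $\varrho(f^\rho)=0$. In the last two cases of (3.4), the pair $(\tilde f,\tilde g)$ therefore lies in a fixed product of compact sets with all multiplicities less than $\kappa$. The first term is cheap by induction.

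It remains to treat $R$. Put $Z=m'-m=HX$, so that $X$ is a difference of integers from a range of length at most $2/\varepsilon$. Let $\eta'$ be an upper bound for $\eta+|m|+|m'|+\omega$. For fixed $L$ it can be made small by decreasing $\eta$.

We write $[\sigma]$ for any sum with at most $c$ terms and weight at most $c\sigma$, where $c$ depends only on $k$. For example, $Z=[\eta']$.

Expand $p(m+t)=\pm\lambda\sum\pi_lt^l$, with the sign of $p_0$. Then

$$\tfrac12\le\pi_i\le2,\qquad|\pi_l|\le c\,\omega^{i-l}\ \ (l<i),\qquad|\pi_l|\le c\eta\ \ (l>i).$$

The moments $M_l=\int_Wt^lq_+(m'+t)\,dt$ satisfy $|M_l|\le\omega^lM_0$. The two windows contribute to $R$ the term

$$R_0=\int_W\big(p(m+t)-p(m+Z+t)\big)q_+(m'+t)\,dt=\mp\lambda\sum_{n\ge1}Z^n\sum_{l\ge n}\binom ln\pi_lM_{l-n}.\tag{3.6}$$

*Step 6: Case (α).* Both positive parts vanish outside the windows, so $R=R_0$. By (3.6),

$$R=\lambda\pi_iM_0H^i\Big(X^i+\sum_{1\le n<i}[1/L]\,X^n+[\eta']X^i\Big).$$

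For large $L$ and small $\eta$, Lemmas 5(ii) and 6 give $\operatorname{rk}_0R\le c|\log\varepsilon|^{i/2}$.

*Step 7: Case (β).* Now $R=R_0+R_++R_-$ with

$$R_+=\tfrac12\int_{m'+\omega}^1(p-q)^2+\tfrac12\int_{m+\omega}^{m'+\omega}p^2,\qquad R_-=\tfrac12\int_{-1}^{m'-\omega}(p-q)^2-\tfrac12\int_{m-\omega}^{m'-\omega}p^2,$$

where $R_-$ is omitted for odd $i$. Let $\Delta_l$ be the coordinates of $p-q$ in a basis of $\mathbb P_k$ that is orthonormal on $(0,1)$ for odd $i$, and on $(-1,1)$ for even $i$.

We have $M_0\le c\omega^2$, so $R_0=[\omega^2]Z$. Since $|p(m\pm\omega)|\le c\omega$, the integrals of $p^2$ have the form $[\omega^2]Z+[\omega]Z^2+[1]Z^3$. With $\omega\le H$ we obtain

$$R=\tfrac12|\Delta|^2+\sum_{l,n}[\eta']\Delta_l\Delta_n+[\eta']Z^2+[\eta']HZ.\tag{3.7}$$

A positive multiple of $Z^2$ is still missing. From $q^{(i-1)}(s')=0$ and $f_{i-1}=0$ we get

$$\sum_l[1]\Delta_l=\frac{(p-q)^{(i-1)}(s')}{\lambda\,i!}=(s'-s)(1+[\eta']),\qquad s'-s=Z+[1/L]H.$$

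Multiplication by $Z$ yields

$$0=Z^2+[\eta']Z^2+[1/L]HZ+\sum_l[1]\Delta_lZ.$$

Add $\theta$ times this identity to (3.7), where $0<\theta\le1$. With $K_0=\frac12|\Delta|^2+\theta Z^2$ we find

$$R=K_0+\sum_{l,n}[\eta']\tfrac12\Delta_l\Delta_n+\sum_l[\sqrt\theta]\sqrt\theta\,\Delta_lZ+[\eta'/\theta]\,\theta Z^2+[1/L+\eta'/\theta]\,\theta HZ.$$

The kernels $K_0\pm\frac12\Delta_l\Delta_n$, $K_0\pm\sqrt\theta\Delta_lZ$ and $K_0\pm\theta Z^2$ are positive semidefinite forms in differences. Moreover $K_0\pm\theta HZ=\frac12|\Delta|^2+\theta H^2(X^2\pm X)$. All of them have $\operatorname{rk}_\varepsilon=O(|\log\varepsilon|)$ by Lemma 5.

Choose first $\theta$ small and $L$ large, and then $\eta$ small. The total weight is then at most $1$, and Lemma 6 applies. This proves (a). □

## 4 Error estimates

Theorem 1 rests on the following reduction of $\Psi$ to integrals over lines. Here $\|w\|_{C^2}$ is the largest supremum of a partial derivative of order at most two.

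**Lemma 9** *Fix $M_1,\gamma>0$. Let $W_k$ be the set of all $w\in\mathbb Q_k$ that satisfy $\|w\|_{C^2(\bar\Omega)}\le M_1$ and (2.3). Then $\Psi$ has a majorant on $\mathbb Q_k$ of size at most $ck^{5d+7}$ that is $ce^{-k}$-tight on $W_k$.*

*Proof:* Let $\mathcal B\supset W_k$ be the polytope on which $|\partial^\alpha w|\le M_1$ for $|\alpha|\le2$ at the nodes of a uniform grid of width $1/(4dk^2)$. It has size $O(k^{2d})$. By Markov's inequality, $\|w\|_{C^2}\le M_2:=2M_1$ on $\mathcal B$.

Let $\rho>0$ be small, depending only on $d,M_1,\gamma$ and $b-a$. Choose finitely many $x^j\in\bar\Omega$ such that the balls of radius $\rho/2$ around them cover $\bar\Omega$. Put

$$\chi_j(x)=\frac{e^{-\lambda|x-x^j|^2}}{\sum_le^{-\lambda|x-x^l|^2}},\qquad\lambda=2k/\rho^2.$$

Then $\sum\chi_j=1$, and $\chi_j\le e^{-k}$ at points of $\bar\Omega$ with $|x-x^j|\ge\rho$. The function $1/\chi_j$ is a sum of exponentials of affine functions with slopes $O(k)$. Hence $|\chi_j(x+z)|\le2\chi_j(x)$ for real $x$ and complex $|z|\le1/(ck)$.

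By Lemma 3 it suffices to treat one term $\Psi_j(w)=\int_\Omega\chi_j\psi(w)$ on each of boundedly many polytopes covering $W_k$. Let $\Omega_0=\{x\in\bar\Omega\,|\ |x-x^j|_\infty\le\rho\}$. We use polytopes of two kinds.

*1. No switching near $x^j$.* The condition $\operatorname{dist}(w(x^j),\{a,b\})\ge dM_2\rho$ defines at most three polytopes in $\mathcal B$. On each of them, $w(\Omega_0)$ stays in one fixed interval among $(-\infty,a]$, $[a,b]$ and $[b,\infty)$.

Up to $ce^{-k}$, the functional $\Psi_j$ is then affine or equal to $\frac12\int_{\Omega_0}\chi_jw^2$. The kernel (3.1) of the latter is a sum of $(k+1)^d$ squares of differences. Lemmas 3, 4 and 5 give a majorant of the required size and tightness.

*2. Switching near $x^j$.* Let $dM_2\rho\le\gamma/2$ and $\gamma_1=\gamma/(2d)$. By (2.3), the rest of $W_k$ is covered by the $4d$ polytopes

$$w\in\mathcal B,\qquad|w(x^j)-e|\le dM_2\rho,\qquad\pm x_i^j(1-x_i^j)\,\partial_iw(x^j)\ge\gamma_1,$$

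with $e\in\{a,b\}$ and $1\le i\le d$. By symmetry we consider a nonempty one with $e=a$, $i=1$ and the sign $+$. Then $x_1^j(1-x_1^j)\ge\gamma_1/M_2$ and $\partial_1w(x^j)\ge4\gamma_1$.

Let $I=[x_1^j-\sqrt\rho,\,x_1^j+\sqrt\rho]$, and let $\Omega'$ be the projection of $\Omega_0$ onto the variables $x'=(x_2,\dots,x_d)$. For small $\rho$ we have $\Omega_0\subset I\times\Omega'\subset\bar\Omega$. On this box $\partial_1w\ge\gamma_1$ and $w\le b$, and $w(\cdot,x')-a$ has a zero $s(x')$ in the middle half of $I$. By (2.1), up to an affine term and an error $ce^{-k}$, the functional $\Psi_j$ equals

$$\int_{\Omega'}F_w(x')\,dx',\qquad F_w(x')=\tfrac12\int_{s(x')}^{x_1^j+\sqrt\rho}\chi_j\,(w-a)^2\,dx_1.$$

By (M), the derivatives of $w$ up to order two are bounded within complex distance $1/(ck^2)$ of $\bar\Omega$. Fix a real $x'$ and apply Rouché's theorem on a circle of radius $1/(ck^2)$ around $s(x')$. It shows that $s$ extends holomorphically to a polydisc of radius $1/(c'k^2)$ around $x'$, with values inside this circle. So $F_w$ is holomorphic and bounded on this polydisc, uniformly in $w$ and $k$.

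Hence a composite Gauss rule, with sufficiently small cells of side proportional to $k^{-2}$ and $O(k)$ nodes per direction in each cell, integrates every $F_w$ with error at most $ce^{-k}$. It has $O(k^{3(d-1)})$ nodes and positive weights of bounded sum. For $d=1$ no quadrature is needed.

At each node $x'$ apply Lemma 7 to the polytope of the polynomials $w(\cdot,x')-a$, which has size $O(k^{2d})$. Lemma 3(ii) gives a $ce^{-k}$-tight majorant of size at most $ck^{3d+2}(k^{2d}+k^5)\le ck^{5d+7}$. □

**Proof of Theorem 1:** Take $V=\mathbb Q_k$. Legendre series of bounded holomorphic functions converge geometrically, together with their derivatives. So (A) gives

$$\|(I-\Pi)S^*\|_{Y\to C^2(\bar\Omega)}\le ce^{-k/c}.$$

The residuals $\bar y-y_d$ are uniformly bounded. For all $k\ge k_0$ and all admitted targets, $\Pi\bar w$ therefore lies in $W_k$, with a fixed $M_1$ and with $\gamma/2$ in place of $\gamma$.

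Lemmas 9 and 2 give a program of size at most $ck^{5d+7}$ with $\|\bar y-y_Q\|\le ce^{-k/c}$. By Lemma 1,

$$\|\bar u-u_Q\|_{L^\infty}\le\nu^{-1}\|S^*(\bar y-y_Q)\|_{L^\infty}\le c\|\bar y-y_Q\|_Y.\tag{4.1}$$

Now choose $k$ as large as $N$ permits. The remaining small values of $N$ are covered by the trivial program with $y_Q=0$. □

**Proof of Theorem 2:** Let $V$ consist of the discontinuous piecewise polynomials of degree $k=r$ on the uniform grid of width $h$. Then $\Psi(w)=h\sum_{i=1}^n\Psi_0(w_i)$, where $w_i\in\mathbb P_k$ is the $i$-th piece transformed to $[0,1]$ and $\Psi_0(p)=\int_0^1\psi(p)$.

The functions $\bar w$ are bounded in $H^1$. So the pieces of $\Pi\bar w$ have constant terms bounded by some $\Lambda$, and their other coefficients are $O(h^{1/2})$. For small $h$ they lie in the box

$$|p_0|\le\Lambda,\qquad|p_l|\le(b-a)/(2k)\quad(l\ge1).$$

Cut this box at $p_0=(a+b)/2$. We have $p\le b$ on one part and $p\ge a$ on the other. By (2.1), $\Psi_0$ equals an affine function plus $\frac12\int(p-a)_+^2$ on the first part, and an affine function plus $\frac12\int(b-p)_+^2$ on the second.

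Lemmas 8, 4 and 3 give a majorant of $\Psi_0$ of size at most $c(\log n)^c$ that is $h^{2r}$-tight on the box. Using one copy per cell, we obtain a majorant of $\Psi$ of size at most $cn(\log n)^c$ that is $h^{2r}$-tight at $\Pi\bar w$. Since $\|(I-\Pi)S^*\|\le ch^r$, the assertion follows from (2.2) and (4.1). Small $n$ are again covered by the trivial program. □

**Remark 1** In this proof the degree and the power of $h$ in the tightness may be raised freely. The kink of $\bar u$ enters (2.2) only through the first term. Under assumption (A) of [12], Lemma 3 of that paper gives $\|\bar u-\Pi\bar u\|\le ch^{3/2}$, so this term has order $r+3/2$. In the test problem of [12] we have $r=1$ and a smooth adjoint state, and the choice $k=2$, $\varepsilon=h^5$ gives the order $5/2$.

## 5 The order barrier

Consider lines with parameters $(\alpha,\beta)\in[0,1]^2$ and points $\xi\in[0,1]\times[0,3]$. Put $\tau=\xi_2-\alpha\xi_1-\beta$.

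**Lemma 10** *Let $K=\sum_{j=1}^Nf_j(\alpha,\beta)g_j(\xi)$ with Borel functions $f_j,g_j\ge0$. If*

$$\tfrac12\tau^2-\varepsilon\le K\le2\tau^2+\varepsilon$$

*holds everywhere with $0<\varepsilon\le1/9$, then $N\ge\varepsilon^{-1/4}/c$.*

*Proof:* For $t\in[0,1]$, let $\Lambda_t$ denote integration over $(\alpha,\beta,\xi_1)\in[0,1]^3$ with $\xi_2=\alpha\xi_1+\beta+t$. Let $f,g$ be complex functions with $|f|,|g|\le1$, extended by zero. With Fourier transforms in the second variable, Parseval's formula gives

$$\Lambda_t(fg)=\int e^{2\pi\mathrm i\omega t}\iint\hat f(\alpha,-\omega)\,\hat g(\xi_1,\omega)\,e^{2\pi\mathrm i\omega\alpha\xi_1}\,d\alpha\,d\xi_1\,d\omega.$$

By Plancherel's theorem, the inner double integral is at most $|\omega|^{-1/2}\|\hat f(\cdot,-\omega)\|_2\|\hat g(\cdot,\omega)\|_2$ in modulus. Since $|e^{2\pi\mathrm i\omega t}-1|\le c|\omega t|^{1/2}$, we obtain

$$|\Lambda_t(fg)-\Lambda_0(fg)|\le c\sqrt t.\tag{5.1}$$

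Take $t=3\sqrt\varepsilon$. Then $\Lambda_tK-\Lambda_0K\ge2\varepsilon$, and on both sets of integration $f_jg_j\le\mu:=19\varepsilon$. For $0\le\sigma\le\mu$, with the convention $0^{\mathrm is}=0$, the Fourier transform of the Cauchy density gives

$$\sigma=\mu\int_{\mathbb R}(\sigma/\mu)^{\mathrm is}\frac{ds}{\pi(1+s^2)}.$$

Insert $\sigma=f_jg_j$ and apply (5.1) to $(f_j/\mu)^{\mathrm is}$ and $g_j^{\mathrm is}$. Summing over $j$ yields $2\varepsilon\le cN\mu\sqrt t$, which is the assertion. □

**Proof of Theorem 3:** Move the origin to the centre of $\Omega$, and let $n=4d+18$.

*Step 1: A family of targets.* By (C), the Taylor polynomials of degree $n-1$ at $0$ of the functions in $S^*Y\cap C^n$ exhaust all polynomials of that degree. Fix a linear right inverse of this Taylor map. Approximate each monomial of degree at most $n$ in $C^n$ by a function in $S^*Y$, and correct its Taylor polynomial by the right inverse. This gives a linear map $T$ from these polynomials into $Y$ such that $|S^*Tf-f|$ is at most an arbitrarily small multiple of $\|f\|\,|x|^n$.

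So we can arrange that every quadratic polynomial $f$ with coefficients in $[-2,2]$ satisfies

$$w_f:=S^*T(a+f-|x|^n)=a+f-\vartheta_f(x)|x|^n,\qquad\tfrac12\le\vartheta_f\le\tfrac32.$$

By Lemma 1, $u_f=P_{[a,b]}(w_f)$ is optimal for the target $y_f=Su_f+\nu T(a+f-|x|^n)$. Let $M$ bound the norms of these targets, and let $\eta$ be the supremum in the theorem.

*Step 2: Optimality gaps.* Let $\Gamma(f,g)=J(u_g)-J(u_f)$, where $J$ has the target $y_f$. Choose solutions $z_f$ of $(Q)$ and define $\Gamma_Q(f,g)$ in the same way.

The function $y_d\mapsto\frac12\|y_d\|^2-\min J$ is a maximum of affine functions and has the subgradient $\bar y(y_d)$. Therefore

$$\Gamma(f,g)=\int_0^1\big(\bar y(y_g+t(y_f-y_g))-\bar y(y_g),\ y_f-y_g\big)_Y\,dt.$$

The same formula holds for $\Gamma_Q$ and $y_Q$, so $|\Gamma-\Gamma_Q|\le4M\eta$.

Let $\lambda_j(f)\ge0$ be Lagrange multipliers of the inequalities at $z_f$, and let $s_j(g)\ge0$ be their slacks at $z_g$. The Karush–Kuhn–Tucker conditions give

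$$\Gamma_Q(f,g)=\sum_{j=1}^N\lambda_j(f)s_j(g)+|z_f-z_g|_Q^2.\tag{5.2}$$

Here $|\cdot|_Q^2$ is the quadratic part of the objective, the square of a seminorm that does not depend on the target.

*Step 3: Lines and points.* Let $\delta>0$ be small, $\ell=\delta^{2/n}$ and $c_0=2\cdot6^n$. Take

$$f=-(x_2-\alpha x_1-\ell\beta)^2,\qquad g=c_0\delta^2-|(x_1,x_2)-\ell\xi|^2.$$

In these two formulas we round $\alpha,\beta,\xi_1,\xi_2$ down to multiples of $\delta$, so that all factors below are step functions.

We have $u_f=u_0\equiv a$. The function $v=u_g-a$ satisfies $0\le v\le c_0\delta^2$. On its support, $|(x_1,x_2)-\ell\xi|\le c\delta$ and $|x|^n\le c\delta^2$. Moreover $v\ge\delta^2$ wherever $(x_1,x_2)$ is within $\delta$ of the maximum point of $g$ and $|(x_3,\dots,x_d)|\le\ell$. Hence

$$m(g):=\int_\Omega v\ge\delta^4\ell^{d-2}/c.$$

Expansion of $J$ at $u_f$ gives

$$\Gamma(f,g)=\nu(a-w_f,v)+\tfrac12\|Sv\|^2+\tfrac\nu2\|v\|^2=\nu\int_\Omega\big(\ell\tau+O(\delta)\big)^2v\,dx+O\big(\delta^2m(g)\big).$$

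In the same way, $\Gamma(0,f)=0$ and $\Gamma(0,g)\le c\delta^2m(g)$.

Suppose that $\eta\le\delta^6\ell^{d-2}$, so that $\eta\le c\delta^2m(g)$. By (5.2),

$$|z_f-z_g|_Q^2\le2\Gamma_Q(0,f)+2\Gamma_Q(0,g)\le c\delta^2m(g).$$

Thus $K=\sum_j\lambda_j(f)s_j(g)/(\nu\ell^2m(g))$ satisfies the hypothesis of Lemma 10 with $\varepsilon=c(\delta/\ell)^2$. It follows that $N\ge\delta^{-(n-2)/(2n)}/c$.

This is false for $\delta=N^{-2n/(n-2)}/c_1$ with a large constant $c_1$. For this $\delta$ we conclude that $\eta>\delta^6\ell^{d-2}=N^{-13}/c$. □

## 6 Examples

**Example 1 (boundary control).** Let $G\subset\mathbb R^{d+1}$ be a bounded Lipschitz domain whose boundary contains a flat neighbourhood of $\bar\Omega\times\{0\}$. Let $y$ solve $-\Delta y+y=0$ in $G$, with normal derivative $u$ on $\Omega\times\{0\}$ and zero elsewhere. Put $Su=y|_{G_0}\in L^2(G_0)$ for an open set $G_0\Subset G$.

After even reflection, adjoint states solve the homogeneous equation near $\bar\Omega\times\{0\}$, so (A) holds by interior analyticity. Theorem 1 applies for every $d$. For planar $G$, Theorem 2 applies with every $r$. The distance between the control and observation regions is essential for this argument.

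**Example 2 (control of an initial value).** Let $Su\in L^2(\mathbb R^d)$ be the solution at time $1$ of the heat equation on $\mathbb R^d$ whose initial value is $u$, extended by zero. Then $S^*$ is convolution with a Gaussian followed by restriction to $\Omega$, so (A) holds.

A functional on $C^n(\bar\Omega)$ that annihilates $S^*Y$ defines a compactly supported distribution whose convolution with the Gaussian vanishes. Its Fourier transform is then zero, so (C) holds as well.

For this operator all three theorems apply. On bounded sets of targets with uniformly regular switching sets, quadratic programs converge at the rate of Theorem 1 in every dimension. On a sufficiently large ball of arbitrary targets, they reach every algebraic order in the state if and only if $d=1$.

## References

[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

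[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.

[3] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138, 2014.

[4] C. Buchheim. Extended formulations for binary optimal control problems. arXiv:2401.03942, 2024.

[5] R. Falk. Approximation of a class of optimal control problems with order of convergence estimates. *J. Math. Anal. Appl.*, 44:28–47, 1973.

[6] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175:109–118, 2019.

[7] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

[8] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. In *35th Computational Complexity Conference*, 2020.

[9] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

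[10] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[11] A. Nurkanović, M. Sperl, S. Albrecht, and M. Diehl. Finite elements with switch detection for direct optimal control of nonsmooth systems. arXiv:2205.05337, 2022.

[12] A. Rösch. Error estimates for linear-quadratic control problems with control constraints. Preprint 0740-02, Institut für Mathematik, Technische Universität Berlin, 2002.

[13] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 142:255–268, 2013.

[14] R. Saye. High-order quadrature methods for implicitly defined surfaces and volumes in hyperrectangles. *SIAM J. Sci. Comput.*, 37:A993–A1019, 2015.

[15] D. Wachsmuth and J.-E. Wurst. Exponential convergence of hp-finite element discretization of optimal boundary control problems with elliptic partial differential equations. *SIAM J. Control Optim.*, 54:2526–2552, 2016.

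[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
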